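# Recommendations and the Price of Reachability: What It Costs to Make Every Item Available

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix factorization recommender can leave items out of every user's reach. Dean, Rich and Recht proposed preventing this by enforcing a sufficient condition, aligned-reachability, during training. We study the cost of such guarantees for models without bias terms or margin requirements.

Suppose that the ratings have rank at most $d$, that the model has dimension $d\ge2$, and that each of the $m$ items has root-mean-square rating in $[1-\kappa,1]$. For $m\ge16dN$, the worst-case mean squared error needed to make every item top-$N$ available is $\Theta(\min\{\kappa^2,\kappa/d\})$. For aligned-reachability it is $\min\{\kappa^2,(\kappa\log m)^{2/3}/d,1/d\}$ up to a factor $O(\log^{2/3}d)$, provided that $N\le\sqrt m$ and $m/N$ exceeds a fixed power of $d$. The sufficient condition can therefore cost polynomially more than the property it certifies. Finally, we consider exact fits of distinct items with extra dimensions allowed. There, top-1 availability is free, while top-1 alignment multiplies the regularization penalty by $\Theta(\sqrt{\log m})$ in the worst case.

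## 1 Introduction

A catalog is only as large as the part of it that a recommender can show. Dean, Rich and Recht [1] made this concern precise for linear preference models, in which an item can be ranked first only if its factor is a vertex of the convex hull of all item factors. For longer lists they introduced a fast audit. It asks whether an item would be recommended to a user whose factor equals the item's own. They called items that pass *aligned-reachable*, and suggested imposing this condition when the model is trained.

A designer who takes up this suggestion must give up something in return. How much accuracy does a guarantee of availability consume? Is alignment an economical way to obtain it? Could a more careful training procedure, or a larger model, make the cost disappear?

We answer these questions in the worst case. Our lower bounds allow both user and item factors to be refitted, so they apply to every training procedure. The governing quantity is how unevenly rating magnitude is distributed over items. This is related to popularity, which the experiments in [1] associate with failing the audit.

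**Contributions.** Section 2 defines the prices of availability and of alignment. In Section 3 we determine the first up to a constant factor, improving on the standard repairs by a factor of up to order $\sqrt d$. In Section 4 we give nearly matching bounds for the second, which follows a different power law. In Section 5 we show that extra dimensions move the cost of alignment into the regularizer. Section 6 compares the rates. In the worst case, alignment can cost a factor of order $d^{1/4}$ more than availability on catalogs of polynomial size, and order $\sqrt d$ more on very large ones.

### 1.1 Related Work

Work following [1] has studied reachability under randomized recommendation [2] and the joint accessibility of sets of items [3]. The same convex hull obstruction arises in language models [4]. Grivas et al. [5] detect it exactly, using the aligned test point as a first guess. Bangachev et al. [6] study the dimension and margin with which a prescribed relevance pattern can be realized. Our question is how far a given rating matrix lies from any model in which all items are reachable.

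The closest upper bounds that we know come from two standard ways of equalizing norms. One is normalization, whose role in making every vector selectable is discussed by Brody et al. [7]. The other is the padding coordinate of Bachrach et al. [8], which Yan et al. [9] apply separately to groups of similar norm. We know of no earlier lower bound for the quantities studied here.

Our repair for availability uses the random polytope with which Nazarov [10] showed that Ball's bound on Gaussian surface area [11] is tight; see also [12, 13]. Livshyts [14] extended the surface area estimates to rotation-invariant log-concave measures, and the length scale $\sqrt{\kappa/d}$ is implicit in her formula. We need a different estimate: the mean squared distance to the boundary from every point of a shell, including points outside the polytope.

The analysis of alignment uses pointwise inequalities in the style of Hajłasz [15], the Maurey–Pisier rotation argument [16], and a computation of Hardy type. Separating neighboring layers by coloring them is an idea familiar from Assouad's embedding theorem [17].

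## 2 Problem Setting

A model consists of user factors $P\in\mathbb R^{n\times d}$ and item factors $Q\in\mathbb R^{m\times d}$ with rows $q_i$. It predicts the ratings $PQ^\top$. As in the audit of [1], we allow arbitrary test users and ignore viewing histories, which that audit absorbs into $N$.

**Definition 2.1.** A *rival* of item $i$ at $p\in\mathbb R^d$ is an item $j\ne i$ with $q_j^\top p\ge q_i^\top p$. A model is *top-$N$ available* if every item has fewer than $N$ rivals at some $p$. It is *top-$N$ aligned* if every item $i$ has fewer than $N$ rivals at $p=q_i$.

Let $R\in\mathbb R^{n\times m}$ be a rating matrix of rank at most $d$, where $n\ge d\ge2$ and $m\ge2$. An unconstrained model fits $R$ exactly, so all error below is caused by the reachability requirement.

**Definition 2.2.** The *price of availability* $\mathrm{av}_N(R)$ is the infimum of $\frac1{nm}\|R-PQ^\top\|_F^2$ over top-$N$ available models of dimension $d$. The *price of alignment* $\mathrm{al}_N(R)$ is the same infimum over top-$N$ aligned models.

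Both prices are nonincreasing in $N$, and $\mathrm{av}_N\le\mathrm{al}_N$. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Catalogs and Standard Repairs

Write $R=P_0X^\top$ with $P_0^\top P_0=nI_d$. We call the rows $x_1,\dots,x_m$ of $X$ the *catalog*. Every family of vectors arises in this way, and $\|x_i\|$ is the root-mean-square rating of item $i$.

For $0<\kappa\le1$, we say that the catalog has *spread* $\kappa$ if
$$1-\kappa\le\|x_i\|\le1\qquad\text{for all }i.$$
After rescaling, every catalog has spread $1$.

Normalizing the items costs at most $\kappa^2$. Giving up the weakest latent direction and using it for padding costs at most $1/d$. Both repairs produce aligned models (Lemma A.2), so
$$\mathrm{av}_N(R)\le\mathrm{al}_N(R)\le\min\{\kappa^2,1/d\}.\tag{1}$$
This is the baseline against which our results should be read.

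## 3 The Price of Availability

We begin with availability itself. Proofs of all results are in Appendix A.

**Result 1.** *Every catalog of spread $\kappa$ satisfies*
$$\mathrm{av}_1(R)\le C\min\{\kappa^2,\kappa/d\}.$$
*Whenever $m\ge16dN$, some catalog of spread $\kappa$ satisfies*
$$\mathrm{av}_N(R)\ge\tfrac1{640}\min\{\kappa^2,\kappa/d\}.$$

Thus, in the worst case, normalization is optimal up to constants when $\kappa\le1/d$. Padding is optimal when $\kappa$ is constant. Between these regimes both are wasteful. Longer recommendation lists do not improve the rate, even when $N$ is of order $m/d$.

The improvement comes from the direction in which items move. A sphere is reached by moving radially. A suitable random polytope has facets whose normals are almost perpendicular to the items near them, and a typical item reaches one by a much shorter sideways step. The user factors stay unchanged.

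## 4 The Price of Alignment

Alignment depends on the factorization as well as on the predictions. For any positive definite $M$, the model $(PM^{-1/2},QM^{1/2})$ predicts the same ratings as $(P,Q)$, but the audit may judge it differently. A repair can exploit this freedom, and a lower bound must account for it.

### 4.1 A Cheaper Aligned Model

Say that a catalog has *intrinsic dimension at most $k$*, for an integer $k\ge1$, if it is covered by at most $e^k$ linear subspaces of dimension at most $k$. Every catalog qualifies with $k=\lceil\log m\rceil$. Define
$$\Lambda(\kappa,k)=\min\Big\{\kappa^2,\ \frac{(\kappa k)^{2/3}}d,\ \frac1d\Big\}.$$

**Result 2.** *Every catalog of spread $\kappa$ and intrinsic dimension at most $k$ satisfies $\mathrm{al}_1(R)\le C\Lambda(\kappa,k)$.*

The construction changes the catalog in only four directions. It places the items on a sequence of nested ellipsoids and slightly rotates every second layer. The rotation keeps each item from being outscored by its neighbors on the next ellipsoid.

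### 4.2 A Limit for Every Training Procedure

The exponent $2/3$ cannot be improved.

**Result 3.** *Let $2\le k\le d$ and $m\ge Nd^{Ck}$. Some catalog of spread $\kappa$, covered by at most $d^9$ subspaces of dimension at most $k$, satisfies $\mathrm{al}_N(R)\ge c\Lambda(\kappa,k)$.*

For $9\log d\le k\le d$, Results 2 and 3 match up to a constant factor.

We can also express the bounds in terms of catalog size. Take the largest $k$ allowed by Result 3, and note that the middle term of $\Lambda$ is redundant when $k=d$. When $m/N$ exceeds a fixed power of $d$, the supremum over catalogs of spread $\kappa$ satisfies
$$c\,\Lambda\Big(\kappa,\frac{\log(m/N)}{\log d}\Big)\le\sup_R\mathrm{al}_N(R)\le C\,\Lambda(\kappa,\log m).\tag{2}$$
For $N\le\sqrt m$, the two sides differ by a factor $O(\log^{2/3}d)$.

The hard catalog makes two conflicting demands on $M$. Pairs of items that differ only in magnitude force most of $M$'s weight onto few directions. Long chains of similar items force $M$ to treat many directions alike. The exponent is where these demands balance.

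## 5 Additional Latent Dimensions

One more latent dimension removes the prediction error, since it can hold the padding coordinate. However, the training objective in [1] also charges $\lambda(\|P\|_F^2+\|Q\|_F^2)$, and padding increases this charge.

After the best rescaling of $P$ against $Q$, the penalty is $2\lambda\|P\|_F\|Q\|_F$. The minimum of $\|P\|_F\|Q\|_F$ over exact factorizations is the nuclear norm $\|R\|_*$ [18]. We therefore define the *inflation* of a factorization $R=PQ^\top$ as $\|P\|_F\|Q\|_F/\|R\|_*$. In this section the spread is unrestricted and the rank may be one.

**Result 4.** *Let $R$ have rank $d$ and distinct columns.*

1. *It has top-1 available factorizations of dimension $d+1$ with inflation arbitrarily close to $1$.*
2. *For each integer $g\ge1$, it has a top-1 aligned factorization of dimension $g(d+1)$ with inflation at most $\sqrt{2g}\,m^{1/(2g)}$.*
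3. *If $R=pv^\top$ with $\|p\|=1$ and $v_i=i^{-1/2}$, then every top-1 aligned factorization of any dimension $d'$ has inflation at least*
$$\tfrac12\max\big\{\sqrt{\log m},\ m^{1/(8d'+8)}\big\}.$$

Taking $g=\lceil\log m\rceil$ shows that the worst-case inflation with unlimited dimension is $\Theta(\sqrt{\log m})$. In any fixed dimension, it is at least a power of $m$.

This can change the outcome of training. Consider the matrix in part 3 with all ratings observed and $\lambda=2$, and put $H=\sum_{i\le m}1/i$. Available models of dimension two reach objective values arbitrarily close to $4\sqrt H$. No top-1 aligned model, in any dimension, does better than $H$, which is the value of the zero model.

## 6 Demonstration

The table evaluates the worst-case rates for $N=1$, omitting constants. The choice $\kappa=d^{-1/2}$ is the scale on which the norm of a standard Gaussian vector fluctuates relative to its mean.

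| Spread | Catalog size | Baseline (1) | Alignment | Availability |
|---|---|---|---|---|
| $d^{-3/4}$ | $d^{C}$ | $d^{-3/2}$ | $d^{-3/2}$ | $d^{-7/4}$ |
| $d^{-1/2}$ | $d^{C}$ | $d^{-1}$ | $d^{-4/3}$, up to $\log^{2/3}d$ | $d^{-3/2}$ |
| $d^{-1/2}$ | $d^{C\sqrt d}$ | $d^{-1}$ | $d^{-1}$ | $d^{-3/2}$ |

The gap of order $\sqrt d$ in the last row is the largest possible between the two worst-case prices when $m\ge16dN$, by (1) and Result 1.

For an individual matrix, the ratio can be infinite. Apply Result 1 to the hard catalog of the last row, and let $R'$ be the resulting predictions. Then $\mathrm{av}_1(R')=0$. Since $\sqrt{\mathrm{al}_1}$ is a distance to a fixed set of matrices, the triangle inequality gives $\mathrm{al}_1(R')\ge c/d$ for large $d$. Imposing alignment on this fully available model costs a constant fraction of the worst-case cost of deleting a latent dimension.

## 7 Discussion

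A condition that is convenient for auditing can be expensive as a design constraint. Availability asks only that the items lie on some convex surface. Alignment ties every item's test user to one quadratic form, and no optimizer can avoid the resulting cost.

These are worst-case statements about models without biases. They concern whether an item can be recommended, and our repairs may leave margins that are too small for a real user to exploit. The polytope behind Result 1 has $e^{\Theta(1/\kappa)}$ constraints, so we do not claim an efficient algorithm for that rate. The lower bounds for alignment require every item to pass the audit.

We leave open the factor $\log^{2/3}d$ in (2). It would also be useful to find an efficiently enforceable certificate whose price matches that of availability.

## Appendix A: Full Results

### A.1 From Refitting to Moving Points

For $M\succ0$, write $\psi(y)=y^\top My$. Call $y_1,\dots,y_m$ *top-$N$ $M$-aligned* if the factors $M^{1/2}y_i$ are top-$N$ aligned. Expanding $\psi(y_i-y_j)$ shows that for $N=1$ this is equivalent to
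$$|\psi(y_i)-\psi(y_j)|<\psi(y_i-y_j)\qquad\text{for all }i\ne j.\tag{3}$$
The *cost* of a family $(y_i)$ is $\frac1m\sum_i\|x_i-y_i\|^2$.

**Lemma A.1.** *The price $\mathrm{av}_N(R)$ is the infimum of the cost over top-$N$ available families in $\mathbb R^d$. The price $\mathrm{al}_N(R)$ is the infimum over families that are top-$N$ $M$-aligned for some $M\succ0$.*

*Proof.* Let $Y$ have rows $y_i$. The models $(P_0,Y)$ and $(P_0M^{-1/2},YM^{1/2})$ both have error equal to the cost.

Conversely, given $(P,Q)$, put $A=P_0^\top P/n$. Projecting onto the column space of $P_0$ gives
$$\frac1{nm}\|R-PQ^\top\|_F^2\ge\frac1m\sum_i\|x_i-Aq_i\|^2.$$
An arbitrarily small perturbation makes $A$ invertible. The points $y_i=Aq_i$ are then available if $Q$ is. They are $(AA^\top)^{-1}$-aligned if $Q$ is aligned. ∎

**Lemma A.2.** *Inequality (1) holds.*

*Proof.* By (3), distinct points with equal values of $\psi$ are top-1 $M$-aligned. Moving the items to the unit sphere and separating any coincidences gives the bound $\kappa^2$.

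For the other bound, choose a unit vector $v$ with $\frac1m\sum_i(v^\top x_i)^2\le1/d$. Let $w_i$ be the projections of the items onto $v^\perp$, perturbed slightly to be distinct. Set
$$y_i=w_i+\beta\sqrt{4-\|w_i\|^2}\,v,\qquad M=I-vv^\top+\beta^{-2}vv^\top.$$
Then $\psi(y_i)=4$ for all $i$. Letting $\beta$ and the perturbation tend to zero gives the bound $1/d$. ∎

### A.2 Availability

**Proposition A.3 (Result 1, upper bound).** *A catalog of spread $\kappa$ has $\mathrm{av}_1(R)\le C\min\{\kappa^2,\kappa/d\}$.*

*Proof.* By (1), it suffices to prove the bound $C\kappa/d$ when $d\ge4$ and $\kappa\le1/2$.

Let $G(u)$ be the probability that a standard normal variable exceeds $u$ in absolute value. Shifting the variable of integration gives
$$G(u+v)\le e^{-uv-v^2/2}G(u)\qquad(u,v\ge0).\tag{4}$$
Put $t=\kappa^{-1/2}$ and $T=\lceil1/G(t)\rceil$. Then $1\le TG(t)\le2$ and $\log(2T)\le Ct^2$. Draw independent $u_1,\dots,u_T\sim\mathcal N(0,I_d)$, and let
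$$K=\{y:\ |u_j^\top y|\le t\text{ for all }j\}.$$
We claim that for every $x=\rho\theta$ with $\|\theta\|=1$ and $1-\kappa\le\rho\le1$,
$$\mathbb E\,\mathrm{dist}(x,\partial K)^2\le C\kappa/d.\tag{5}$$

Changing the sign of a $u_j$ does not change $K$. We may therefore write $u_j=a_j\theta+w_j$, where the $a_j$ are absolute values of standard normals and the $w_j$ are standard Gaussian in $\theta^\perp$, all independent. Recall that $\mathbb E\|w_j\|^{-2}=1/(d-3)$.

*The case $x\in K$.* Let $a_*$ be the largest $a_j$, with corresponding vector $w_*$. For $0\le v\le t$, (4) gives $G(t-v)\ge e^{tv/2}G(t)$. Hence
$$\Pr(a_*\le t-v)\le\exp(-e^{tv/2}),$$
and integrating gives $\mathbb E(t-a_*)_+^2\le C/t^2$. The corresponding bounding hyperplane misses the interior of $K$, so
$$\mathrm{dist}(x,\partial K)\le\frac{t-\rho a_*}{\|w_*\|}\le\frac{\kappa t+(t-a_*)_+}{\|w_*\|}.$$
The numerator and denominator are independent. This case contributes at most $C\kappa/(d-3)$ to (5).

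*The case $x\notin K$.* The vector of violations $\xi_j=(\rho a_j-t)_+$ is now nonzero. By (4),
$$\mathbb E\|\xi\|^2\le T\int_0^\infty2v\,G(t+v)\,dv\le4/t^2=4\kappa.$$
Condition on $a=(a_j)$. Let $W$ have rows $w_j$, and let $\Pi$ be the projection of $\mathbb R^T$ onto $\xi^\perp$. The vector $z=W^\top\xi/\|\xi\|$ is standard Gaussian in $\theta^\perp$ and is independent of $\Pi W$.

Take the step $e=-\|\xi\|z/\|z\|^2$. It satisfies $We=-\xi+\Pi We$, so
$$|u_j^\top(x+e)|=\big|\min\{\rho a_j,t\}+(\Pi We)_j\big|\le t(1+\zeta),\qquad\zeta=\|\Pi We\|_\infty/t.$$
Thus $(x+e)/(1+\zeta)$ lies in $K$, and its distance from $x$ is at most $\|e\|+\zeta$.

Given $a$ and $z$, each coordinate of $\Pi We$ is a centered Gaussian of variance at most $\|e\|^2$. The usual bound for the maximum of $T$ Gaussians gives
$$\mathbb E[\zeta^2\mid a,z]\le C\|e\|^2\log(2T)/t^2\le C\|e\|^2.$$
Finally, $\mathbb E[\|e\|^2\mid a]=\|\xi\|^2/(d-3)$. This case also contributes at most $C\kappa/(d-3)$, which proves (5).

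*Breaking ties.* Averaging (5) over the items yields a set $K$ and points $y_i\in\partial K$ of cost at most $C\kappa/d$. Perturb these points onto distinct rays from the origin. Then rescale them onto the level set $\{f=1\}$ of
$$f(y)=\max_j|u_j^\top y|/t+\beta\|y\|^2.$$
For small $\beta>0$, the total change can be made arbitrarily small. Since $f$ is strictly convex, a subgradient $p$ at $y_i$ satisfies $p^\top y_j<p^\top y_i$ for all $j\ne i$. Lemma A.1 completes the proof. ∎

**Proposition A.4 (Result 1, lower bound).** *If $m\ge16dN$, some catalog of spread $\kappa$ has $\mathrm{av}_N(R)\ge\frac1{640}\min\{\kappa^2,\kappa/d\}$.*

*Proof.* Let $b_1,\dots,b_d$ be an orthonormal basis, and put $z=(1-\kappa/2)b_d$. Consider the $4(d-1)$ offsets
$$w=\pm\frac{\sqrt\kappa}2b_j\pm\frac\kappa4b_d,\qquad j<d.$$
Include $s=\lfloor m/(8(d-1))\rfloor$ copies of each point $z+w$. Place the remaining items, of which there are at least $m/2$, at $z$. All norms lie in $[1-\kappa,1]$. Also $s\ge2N$ and $4(d-1)s\ge m/4$.

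Take a top-$N$ available family of cost $\varepsilon^2$. Some copy of $z$ moves by at most $\sqrt2\,\varepsilon$. Let $p$ be a vector at which this copy has fewer than $N$ rivals. Since $m>N$, we have $p\ne0$, and we scale it to unit length.

For each $w$, at least $s/2$ copies of $z+w$ are not rivals. Let $\delta_w$ be the least displacement among them. Then $p^\top w\le\delta_w+\sqrt2\,\varepsilon$, and
$$\operatorname{avg}_w\delta_w^2\le\frac{2m\varepsilon^2}{4(d-1)s}\le8\varepsilon^2.$$
It follows that $\operatorname{avg}_w(p^\top w)_+^2\le20\varepsilon^2$. On the other hand, the offsets are symmetric, so
$$\operatorname{avg}_w(p^\top w)_+^2=\frac12\operatorname{avg}_w(p^\top w)^2\ge\frac12\min\Big\{\frac\kappa{4(d-1)},\frac{\kappa^2}{16}\Big\}.$$
Comparing the two bounds proves the claim. ∎

### A.3 Constructing Aligned Models

**Theorem A.5 (Result 2).** *A catalog of spread $\kappa$ and intrinsic dimension at most $k$ has $\mathrm{al}_1(R)\le C\Lambda(\kappa,k)$.*

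*Proof.* Put $\eta=(\kappa k)^{1/3}$. By (1), it suffices to prove the bound $C\eta^2/d$, and we may assume that
$$\eta\le c_0,\qquad k/\eta^2=\eta/\kappa\le c_0\sqrt d\tag{6}$$
for a small absolute constant $c_0$. In particular, $\kappa\le1/2$, $k\le c_0d$, and $d>4$. An arbitrarily small radial perturbation makes the items distinct and preserves the hypotheses.

*Choosing four directions.* For a four-dimensional subspace $E$, write $x_i=s_i/\sqrt d+w_i$ with $s_i\in E$ and $w_i\in E^\perp$. We claim that for some $E$ and an absolute constant $C_1$,
$$\|s_i-s_j\|^2\le C_1k\|x_i-x_j\|^2\ \text{ for all }i,j,\qquad\frac1m\sum_i\big(\|s_i\|^2+\|s_i\|^{-2}\big)\le C_1.\tag{7}$$

Let $E$ be spanned by a uniformly random orthonormal frame. The differences $x_i-x_j$ lie in at most $e^{2k}$ subspaces $U$ of dimension at most $2k$. For a uniform unit vector $b$, Jensen's inequality applied to the radius of a Gaussian vector gives
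$$\mathbb E\exp\big(d\|\Pi_Ub\|^2/4\big)\le\mathbb E\exp(\chi^2_{2k}/4)=2^k.$$
Apply Markov's inequality and a union bound over the subspaces $U$ and the four frame vectors. For large $C_1$, the first part of (7) holds with probability at least $3/4$.

Next, $\|s_i\|^2/(d\|x_i\|^2)$ has the distribution $\mathrm{Beta}(2,(d-4)/2)$. Its mean is $4/d$, and the mean of its reciprocal is $(d-2)/2$. Hence $\mathbb E\|s_i\|^2\le4$ and $\mathbb E\|s_i\|^{-2}\le2$. The second part of (7) also holds with probability at least $3/4$, so a suitable $E$ exists.

Set $\tau=40C_1k/\eta^2$ and $\beta=\tau/d$. For small $c_0$, (6) and (7) give $\beta\le1$ and $\|w_i-w_j\|^2\ge\frac12\|x_i-x_j\|^2$. In particular, the $w_i$ are distinct, and
$$\tau\|w_i-w_j\|^2\ge20\|s_i-s_j\|^2/\eta^2.\tag{8}$$

*The repair.* Identify $E$ with $\mathbb C^2$, and fix a unit complex number $\omega$ with $|\omega-1|=4\eta$. Let $\ell_i$ be the least integer such that $\rho_i=(1+\eta^2)^{\ell_i}\ge\|s_i\|$. Put $\omega_i=1$ for even $\ell_i$ and $\omega_i=\omega$ for odd $\ell_i$. Define
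$$r_i^2=(1-\beta)\rho_i^2+\beta\|s_i\|^2+\tau(1-\|x_i\|^2),\qquad s_i'=r_i\omega_i\frac{s_i}{\|s_i\|},$$
$$y_i=s_i'/\sqrt d+w_i,\qquad M=d\,\Pi_E+\tau\,\Pi_{E^\perp}.$$
Since $\|w_i\|^2=\|x_i\|^2-\|s_i\|^2/d$, we obtain
$$\psi(y_i)=\tau+(1-\beta)\rho_i^2,\qquad\psi(y_i-y_j)=\|s_i'-s_j'\|^2+\tau\|w_i-w_j\|^2.$$

*Cost.* We have $0\le r_i^2-\|s_i\|^2\le3\eta^2\|s_i\|^2+2\tau\kappa$, and $\tau\kappa=40C_1\eta$. Therefore
$$\|s_i'-s_i\|\le\frac{r_i^2-\|s_i\|^2}{2\|s_i\|}+4\eta\|s_i\|\le C\eta\big(\|s_i\|+\|s_i\|^{-1}\big).$$
By (7), the cost is at most $C\eta^2/d$.

*Alignment.* We verify (3). If $\ell_i=\ell_j$, its left side is zero and its right side is positive. Otherwise assume $\ell_i<\ell_j$, and put $a=\|s_j\|$ and $\Delta=\|s_i-s_j\|>0$. Then
$$0\le\psi(y_j)-\psi(y_i)\le\rho_j^2-\|s_i\|^2\le3\eta^2a^2+2a\Delta.\tag{9}$$

If $\Delta\ge\eta^2a/2$, the right side of (9) is at most $16\Delta^2/\eta^2$, and (8) gives (3).

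If $\Delta<\eta^2a/2$, the right side of (9) is at most $4\eta^2a^2$. In this case
$$(1+\eta^2)\|s_i\|\ge(1+\eta^2)(1-\eta^2/2)a\ge a.$$
Thus $\ell_j=\ell_i+1$, and exactly one of the two points is rotated. The unit vectors along $s_i$ and $s_j$ differ by at most $2\Delta/a<\eta^2$. After the rotation they differ by at least $4\eta-\eta^2\ge3\eta$. Hence
$$\|s_i'-s_j'\|^2\ge9\eta^2r_ir_j\ge\tfrac92\eta^2a^2,$$
which again gives (3). ∎

### A.4 The Lower Bound for Alignment

We need three lemmas. The first removes the dependence on $N$ and allows weighted catalogs.

**Lemma A.6.** *Let $z_1,\dots,z_L$ have probability weights $\pi_1,\dots,\pi_L$, and let $m\ge6L^2N$. There is a catalog of $m$ copies of these points with the following property. Every top-$N$ $M$-aligned family of cost $\varepsilon^2$ contains a top-1 $M$-aligned subfamily $y_1,\dots,y_L$ with $\sum_l\pi_l\|z_l-y_l\|^2\le4\varepsilon^2$.*

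*Proof.* Use at least $\max\{\pi_lm/2,2LN\}$ copies of $z_l$. This requires at most $m/2+2L^2N+L\le m$ items.

Choose one copy of each point, uniformly and independently. The expected weighted cost is at most $2\varepsilon^2$. Each chosen item has fewer than $N$ rivals, and each rival is also chosen with conditional probability at most $1/(2LN)$. With probability at least $1/2$, no chosen item has a chosen rival. Conditioning on this event at most doubles the expected cost. ∎

The second lemma turns local bounds on a function's variation into a global bound.

**Lemma A.7.** *Let $k\ge2$ and $\alpha>0$. Let $F$ and $h\ge0$ be bounded measurable functions on $S^{k-1}$ such that $|F(x)-F(x')|\le h(x)+h(x')$ whenever $x,x'$ are within geodesic distance $\alpha$. Then, for independent uniform $x,x'$,*
$$\mathbb E|F(x)-F(x')|\le\Big(4+\frac{2\pi}{\alpha\sqrt{k-1}}\Big)\mathbb Eh.$$

*Proof.* We first recall the $L^1$ Poincaré inequality for Lipschitz $f$:
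$$\mathbb E|f(x)-f(x')|\le\frac\pi{\sqrt{k-1}}\,\mathbb E\|\nabla f\|.\tag{10}$$
To see this, follow the great circle from $x$ through $x'$ at unit speed for time $\pi$. At each fixed time, the position is uniform and the velocity is a uniform unit tangent vector. The expected absolute derivative of $f$ is therefore at most $\mathbb E\|\nabla f\|/\sqrt{k-1}$. Integrating gives (10).

Let $\sigma$ be the uniform measure. For a level $u\in\mathbb R$, partition the sphere into
$$A=\{F+h\le u\},\qquad B=\{F-h>u\},\qquad S_u=\{F-h\le u<F+h\}.$$
Every point of $A$ is more than $\alpha$ away from every point of $B$. If both sets are nonempty, apply (10) to $f=\min\{1,\mathrm{dist}(\cdot,A)/\alpha\}$. This function attains its minimum on $A$ and its maximum on $B$, so its gradient vanishes there wherever it exists. Thus
$$2\sigma(A)\sigma(B)\le\frac{\pi\,\sigma(S_u)}{\alpha\sqrt{k-1}}.$$
This also holds when either set is empty.

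The probability that $u$ lies strictly between $F(x)$ and $F(x')$ is at most $2\sigma(S_u)+2\sigma(A)\sigma(B)$. Integrate over $u$, using $\int\sigma(S_u)\,du=2\,\mathbb Eh$. ∎

The third lemma provides a small family of subspaces that works for every $M$ at once.

**Lemma A.8.** *For $2\le k\le d$, there is a random $k$-dimensional subspace $V\subseteq\mathbb R^d$, taking at most $d^9$ values, with the following property. Given $V$, let $x,x'$ be independent and uniform on its unit sphere. For any $M\succ0$ with $\|M\|_F=1$, put*
$$t=\operatorname{tr}M,\qquad\nu=\|M-(t/d)I\|_F,\qquad\lambda_V=\max_{v\in V,\ \|v\|=1}\psi(v).$$
*Then*
$$\mathbb E\psi(x)=\frac td,\qquad\mathbb E\|Mx\|^2=\frac1d,\qquad\mathbb E|\psi(x)-\psi(x')|\ge\frac{c\nu}d,\qquad\mathbb E\lambda_V\le\frac{t+2k}d.$$

*Proof.* Let $Z=xx^\top-x'x'^\top$. By Carathéodory's theorem, some distribution on at most $d^2+d^4+d^8+1\le d^9$ subspaces has the same moments $\mathbb Exx^\top$, $\mathbb EZ^{\otimes2}$ and $\mathbb EZ^{\otimes4}$ as a uniformly random subspace. We may compute these moments in the uniform case. In particular $\mathbb Exx^\top=I/d$, which gives the two identities.

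Put $D=\psi(x)-\psi(x')=\langle M,Z\rangle$. The traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension $(d-1)(d+2)/2$. The second moment of $Z$ is therefore a multiple of the identity on this space. Since $\mathbb E\|Z\|_F^2=2-2/k$,
$$\mathbb ED^2=\frac{4(1-1/k)\,\nu^2}{(d-1)(d+2)}\in\Big[\frac{\nu^2}{d^2},\frac{4\nu^2}{d^2}\Big].\tag{11}$$

Let $B=M-(t/d)I$, and let $g$ be standard Gaussian in $\mathbb R^d$. Then
$$\mathbb E(g^\top Bg)^4=12(\operatorname{tr}B^2)^2+48\operatorname{tr}B^4\le60\nu^4.$$
Dividing by $\mathbb E\|g\|^8\ge d^4$ bounds the corresponding moment for a uniform unit vector. Hence $\mathbb ED^4\le C\nu^4/d^4$. Hölder's inequality $\mathbb ED^2\le(\mathbb E|D|)^{2/3}(\mathbb ED^4)^{1/3}$ now gives the third claim.

Finally, let $B_V$ be the traceless part of the restriction of the form $M$ to $V$. Then $\lambda_V\le\mathbb E[\psi(x)\mid V]+\|B_V\|_F$. Formula (11), applied inside $V$, gives
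$$\mathbb E[D^2\mid V]=\frac{4\|B_V\|_F^2}{k(k+2)}.$$
Averaging and using $\nu\le1$, we get $\mathbb E\|B_V\|_F\le\sqrt{k(k+2)}/d\le2k/d$. ∎

**Theorem A.9 (Result 3).** *For $2\le k\le d$ and $m\ge Nd^{Ck}$, some catalog of spread $\kappa$, covered by at most $d^9$ subspaces of dimension at most $k$, has $\mathrm{al}_N(R)\ge c\Lambda(\kappa,k)$.*

*Proof.* If $\kappa\le1/d$, use the catalog of Proposition A.4, which lies on at most $4d$ lines. If $\kappa>1/2$, replacing $\kappa$ by $1/2$ changes $\Lambda$ by at most a constant factor. We may thus assume $1/d\le\kappa\le1/2$, so that $\Lambda=\Lambda(\kappa,k)\ge d^{-2}$.

*The catalog.* Take $V$ and $x$ from Lemma A.8. Let $\delta=c_1/d$ for a small constant $c_1$ chosen below. On the unit sphere of each possible $V$, fix a $\delta$-net of at most $(3/\delta)^k$ points. Let $\bar x$ be the point of this net nearest to $x$.

Consider the random point that equals $\bar x$ or $(1-\kappa)\bar x$, each with probability $1/2$. Counting points from different subspaces separately, it takes $L\le2d^9(3/\delta)^k$ values. Since $6L^2\le d^{Ck}$, Lemma A.6 turns this distribution into a catalog of $m$ items.

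Suppose that this catalog has a top-$N$ $M$-aligned family of cost $\varepsilon^2$. Scale $M$ so that $\|M\|_F=1$. Its operator norm is then at most one. Lemma A.6 supplies replacements $y=y(V,x)$ for $\bar x$ and $\tilde y=\tilde y(V,x)$ for $(1-\kappa)\bar x$. Any two replacements, possibly equal, satisfy the non-strict form of (3). Write
$$y=x+e,\qquad\tilde y=(1-\kappa)x+\tilde e.$$
Then
$$\mathbb E\big(\|e\|^2+\|\tilde e\|^2\big)\le16\varepsilon^2+4\delta^2=:\eta^2/d.$$
We will show that
$$\eta^2\ge c_2\min\{1,(\kappa k)^{2/3},\kappa^2d\}=c_2\,d\Lambda,\tag{12}$$
where $c_2$ does not depend on $c_1$. Choosing $c_1^2\le c_2/8$ then gives $\varepsilon^2\ge c_2\Lambda/32$, as required. To prove (12), we may assume $\eta\le1$.

*Radial pairs bound the trace.* Alignment at $\tilde y$ gives $\tilde y^\top M(y-\tilde y)\le0$. Expanding,
$$\kappa(1-\kappa)\psi(x)\le\|Mx\|\big(\|e\|+\|\tilde e\|\big)+\big(\|e\|+\|\tilde e\|\big)^2.$$
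Take expectations, and apply Cauchy–Schwarz and Lemma A.8. This gives $\kappa t/2\le\sqrt2\,\eta+2\eta^2$, so
$$t\le7\eta/\kappa.\tag{13}$$

*Nearby items bound the traceless part.* Put $\alpha=\eta/\sqrt{t+2k}$. On the unit sphere of $V$, define
$$F(x)=\psi(y(V,x)),\qquad h(x)=\tfrac32\alpha^2\lambda_V+3\|e(V,x)\|^2.$$
Let $x,x'$ be within distance $\alpha$, with displacements $e,e'$. By (3),
$$|F(x)-F(x')|\le\psi(x-x'+e-e')\le3\big(\alpha^2\lambda_V+\|e\|^2+\|e'\|^2\big)=h(x)+h(x').$$
Lemma A.8 gives $\mathbb Eh\le9\eta^2/(2d)$. Apply Lemma A.7 on each sphere and average over $V$. For $x,x'$ independent given $V$, we obtain
$$\mathbb E|F(x)-F(x')|\le\frac{C\eta}d\sqrt{1+t/k}.$$
We also have
$$\mathbb E|F(x)-\psi(x)|\le2\,\mathbb E\big[\|Mx\|\|e\|\big]+\mathbb E\|e\|^2\le3\eta/d.$$
Comparing these estimates with the lower bound on $\mathbb E|\psi(x)-\psi(x')|$ in Lemma A.8 yields
$$\nu\le C\eta\sqrt{1+t/k}.\tag{14}$$

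*Combining the bounds.* By (13) and (14),
$$1=\|M\|_F^2=\nu^2+\frac{t^2}d\le C\Big(\eta^2+\frac{\eta^3}{\kappa k}+\frac{\eta^2}{\kappa^2d}\Big).$$
At least one of the three terms is bounded below by an absolute constant. This proves (12). ∎

### A.5 Additional Dimensions

**Proposition A.10 (Result 4).** *The three statements of Result 4 hold. Moreover, for the matrix in part 3, every top-1 aligned model satisfies*
$$\|R-PQ^\top\|_F^2+2\big(\|P\|_F^2+\|Q\|_F^2\big)\ge H.$$

*Proof.* For parts 1 and 2, start from a $d$-dimensional factorization of inflation one. Its item factors are distinct because the columns of $R$ are.

*Part 1.* Append the coordinate $\beta\|q_i\|^2$ to each item and zero to each user. At the test vector $(2q_i,-1/\beta)$, item $j$ scores $\|q_i\|^2-\|q_i-q_j\|^2$. This is uniquely maximized at $j=i$. The inflation tends to one as $\beta\to0$.

*Part 2.* Put $a=\|Q\|_F/\sqrt m$ and $b=m^{1/(2g)}$. Assign item $i$ to the least $l\in\{1,\dots,g\}$ with $\|q_i\|\le ab^l$. Give each group its own block of $d+1$ coordinates. Place $q_i$ in its block and pad it to norm $ab^l$. Repeat each user factor, followed by a zero, in every block.

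The predictions are unchanged. Items in one group are distinct and have equal norm, while items in different groups are nonzero and orthogonal. The new model $(P',Q')$ is therefore top-1 aligned. Moreover,
$$\|P'\|_F^2=g\|P\|_F^2,\qquad\|Q'\|_F^2\le b^2\sum_i\max\{\|q_i\|^2,a^2\}\le2b^2\|Q\|_F^2.$$

*Part 3, the logarithmic bound.* Here $\|R\|_*=\|R\|_F=\sqrt H$ and $H\ge\log m$. In a top-1 aligned model, $q_i^\top q_j\le\|q_j\|^2$ for all $i,j$. Since $\sum_{i\le j}v_i\le2\sqrt j$,
$$\|Q^\top v\|^2\le2\sum_jv_j\|q_j\|^2\sum_{i\le j}v_i\le4\|Q\|_F^2.$$
Hence
$$\langle R,PQ^\top\rangle=(P^\top p)^\top(Q^\top v)\le2\|P\|_F\|Q\|_F.\tag{15}$$
For an exact factorization the left side equals $H$, so the inflation is at least $\sqrt H/2$. For any top-1 aligned model, expanding $\|R-PQ^\top\|_F^2$ and using (15) gives the stated bound on the objective.

*Part 3, the polynomial bound.* Let $J$ be the inflation, and put $u=P^\top p$, so that $Qu=v$. Rescale the factorization so that $\|u\|=1$. Then $\|P\|_F\ge1$ and $\|Q\|_F^2\le J^2H$.

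Give index $i$ weight $1/i$, and call it *good* if $\|q_i\|^2\le2J^2/i$. The good indices have total weight at least $H/2$. Define $\gamma$ by $1+\log\gamma=H/(2d'+2)$. We claim that $2J^2\ge\sqrt\gamma$. Since $J\ge1$, we may assume $\gamma>1$.

Repeatedly select the smallest remaining good index $i$ and discard all indices in $[i,\gamma i)$. Each step discards weight at most $1+\log\gamma$, so at least $d'+1$ indices are selected. The corresponding vectors $z_i=\sqrt i\,q_i$ lie in the affine hyperplane $u^\top z=1$. For selected $i<j$, alignment gives
$$z_i^\top z_j\le\sqrt{ij}\,\|q_j\|^2\le2J^2/\sqrt\gamma.$$
By Radon's theorem, two disjoint subfamilies of these vectors have a common point $z$ in their convex hulls. Expanding $z^\top z$ with one representation in each argument gives
$$1\le\|z\|^2\le2J^2/\sqrt\gamma,$$
which proves the claim. Finally, $\gamma\ge m^{1/(2d'+2)}/e$, so $J\ge\frac12m^{1/(8d'+8)}$. ∎
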